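# Delayed rejection at linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed rejection allows a Metropolis–Hastings update to try up to $n$ proposals before giving up. For general involutions, detailed balance is paid for by evaluating the target at "ghost" states, and the standard recursion uses up to $2^n-1$ evaluations. We ask whether this cost is necessary. If the proposals are tried in random order, and the rejections along the reverse path are simulated instead of computed, then the mean number of evaluations in stationarity is at most $n$, ghosts included. This holds for every target and every family of Metropolis–Hastings kernels, and the bound is optimal. For deterministic proposals the algorithm moves at least half as often as any invariant kernel using the same proposals. Neither change suffices alone. In a fixed order every exact implementation can be forced to have exponential mean cost, and with the usual acceptance ratios a random order can still force $n^{c\log n}$. As a by-product, the average query complexity of random greedy matching is exactly the average degree.

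**Contents.** 1 Introduction · 2 Motivating example · 3 General scenario · 4 Matchings and the acceptance rate · 5 Fixed orders and acceptance ratios · References · A Proofs

## 1 Introduction

Suppose that a target $\pi$ has density $\varpi$ with respect to a measure $\nu$, and that several $\nu$-preserving involutions $\phi_1,\dots,\phi_n$ are available as proposals, for instance leapfrog steps of $n$ sizes followed by a velocity flip. Delayed rejection tries them one after the other and stops at the first acceptance. It is particularly attractive for nonreversible samplers, where a rejection reverses the direction of motion.

Andrieu et al. (2020, Section 7.2) formulate the method for arbitrary involutions. Write $m_k(z)/\varpi(z)$ for the probability that the first $k$ stages reject at $z$. With the Metropolis acceptance function, stage $k$, if reached, accepts $\phi_k(z)$ with probability $1\wedge[m_{k-1}(\phi_k(z))/m_{k-1}(z)]$. Therefore

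$$m_0=\varpi,\qquad m_k=m_{k-1}-m_{k-1}\wedge(m_{k-1}\circ\phi_k).\tag{1}$$

We call the resulting Markov kernel the *ratio kernel*. Unrolling (1) involves $\varpi$ at all the points $\phi_{k_1}\circ\dots\circ\phi_{k_r}(z)$ with $k_1<\dots<k_r$. There can be $2^n-1$ of these besides $z$. Most are *ghosts*, which the chain cannot move to and which serve only to ensure detailed balance.

Andrieu et al. draw attention to this expense. They show that it disappears when $\phi_k=\sigma\circ\psi^k$ for a single time-reversible map $\psi$, because the ghosts then coincide with earlier proposals. Our question is what delayed rejection has to cost when there is no such algebraic relation.

### 1.1 Contributions

The table gives the mean number of evaluations in stationarity, for the best exact implementation and the worst target and involutions. Here $c>0$ is an absolute constant and $n$ is large.

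| | fixed order | uniformly random order |
|---|---|---|
| ratio kernel | at least $e^{cn}$ | at least $n^{c\log n}$ |
| simulated rejections (Algorithm 1) | at least $e^{cn}$ | exactly $n$ |

The upper bound (Theorem 1) holds on a general state space, for arbitrary Metropolis–Hastings (MH) kernels with random or deterministic proposals. On average each kernel is tried at most once, so the work saved by stopping early pays for all the ghosts. The bound applies as it stands to the sliced delayed rejection of Andrieu et al., once the involutions are shuffled.

Preferences between proposals can be retained at an explicit price. For example, one may always try a favourite proposal first, at a mean cost below $2n$ (Proposition 2). The algorithm also loses at most a constant factor in acceptance rate (Theorem 2). The lower bounds are Theorems 3 and 4.

Our results concern the cost and acceptance rate of one update. We do not claim that delayed rejection always improves asymptotic variance per evaluation. The $n$ kernels are fixed before the update begins, so they do not adapt to the values of rejected proposals.

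### 1.2 Ghosts and greedy algorithms in the literature

Delayed rejection is due to Tierney and Mira (1999), and reverse paths through fresh states to Green and Mira (2001). The cheap many-stage schemes that we know of reuse the forward path in reverse (Trias et al., 2009; Sohl-Dickstein et al., 2014; Campos and Sanz-Serna, 2015; Park and Atchadé, 2020). This is not possible for leapfrog proposals of different step sizes. Modi et al. (2021), whose term "ghost" we use, and Turok et al. (2025) report a cost of order $2^k$ at stage $k$. We know of no earlier subexponential bound for general involutions, and of no lower bound.

Rerunning a selection procedure from the proposed point is a familiar way to enforce reversibility; see, for example, Biron-Lattes et al. (2024). Example 5 shows why we do this recursively.

On a finite graph our recursion is the local simulation of greedy matching. It was introduced by Nguyen and Onak (2008), and the version that we need is that of Behnezhad (2021). The discovery that a random order makes such recursions cheap from a random starting vertex is due to Yoshida et al. (2009). Behnezhad (2021, Theorem 3.5) bounds the mean number of calls by $O(\bar d\log|V|)$, for a graph with vertex set $V$ and average degree $\bar d$. The logarithm is still present in Mahabadi et al. (2026, Lemma 4.3).

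The argument closest to ours is the supermartingale analysis of greedy independent sets by Dalirrooyfard et al. (2026), which also offsets newly created calls against cancelled ones. These results concern finite graphs with independently ranked edges or vertices. In our setting all the transitions of one kernel share a rank, transitions may be random, and the state space may be infinite. Specialised to graphs, our argument replaces Behnezhad's bound by an identity (Corollary 2).

### 1.3 Notation and definitions

- $(\mathsf Z,\mathscr Z)$ is a standard Borel space, $\pi$ is a probability measure on it, and all functions are measurable.
- $[n]=\{1,\dots,n\}$, $\langle f,g\rangle=\pi(f\cdot g)$ and $Kf(z)=\int K(z,\mathrm dz')f(z')$.
- $\mu^\phi$ is the image of the measure $\mu$ under $\phi$.
- A *move* is a sub-Markov kernel $K$ for which $\pi(\mathrm dz)K(z,\mathrm dz')$ is symmetric. Thus $\langle f,Kg\rangle=\langle Kf,g\rangle$ for bounded $f,g$.
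- A *trial* of $K$ at $z$ yields a point of $A\in\mathscr Z$ with probability $K(z,A)$, and *fails* with probability $1-K(z,\mathsf Z)$.
- A *list* is a finite sequence $s$ of distinct elements of $[n]$. Appending $i$ gives the list $si$.
- Given weights $w_i>0$, a *$w$-shuffle* of $I\subseteq[n]$ is the random list obtained by drawing the elements of $I$ without replacement, with probabilities proportional to their weights. Equal weights give a *uniform shuffle*.

## 2 Motivating example

Let $K_1,K_2$ be the accepted parts of two MH kernels, and let $k_i=K_i1$ be their acceptance probabilities. From $z$, try $K_1$, and move if the trial succeeds. Otherwise try $K_2$. If this yields $z'$, make a ghost trial of $K_1$ at $z'$, and move to $z'$ only if the ghost trial fails. The second stage contributes

$$\pi(\mathrm dz)\,[1-k_1(z)]\,K_2(z,\mathrm dz')\,[1-k_1(z')]$$

to the joint law of two successive states. This is symmetric, so the update is reversible.

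In stationarity the mean number of trials is

$$1+\langle 1-k_1,1+k_2\rangle=2+\pi(k_2)-\pi(k_1)-\langle k_1,k_2\rangle.$$

The term $\pi(k_2)$ is the cost of the ghost, and $\pi(k_1)$ is the saving from an early stop. The total can be close to $3=2^2-1$. If the order of the two kernels is decided by a fair coin, these two terms cancel and the mean becomes $2-\langle k_1,k_2\rangle\le2$.

With more stages, ghosts have ghosts of their own, and the locations of the trials are biased by all the earlier rejections. We shall see that the cancellation survives both effects.

## 3 General scenario

Let $K_1,\dots,K_n$ be moves, and let $\partial$ be a symbol standing for rejection.

> **Algorithm 1.** $\mathrm{Run}(z,s)$, for $z\in\mathsf Z$ and a list $s=(s_1,\dots,s_k)$.
>
> 1. For each stage $l=1,\dots,k$:
>    - (a) Make a trial of $K_{s_l}$ at $z$. If it fails, go to the next stage.
>    - (b) If it yields $z'$, call $\mathrm{Run}(z',(s_1,\dots,s_{l-1}))$. If this call returns $\partial$, return $z'$. Otherwise go to the next stage.
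> 2. Return $\partial$.

All trials use fresh randomness, and ghost runs inherit the order of the outermost run. Let $p_s(z)$ be the probability that $\mathrm{Run}(z,s)$ returns $\partial$. Let $P_s$ be the Markov kernel which moves to the returned point, and stays at $z$ when $\partial$ is returned. We write $N$ for the total number of trials, at all depths of the recursion.

**Proposition 1.** *For every list $s$, the kernel $P_s$ is $\pi$-reversible. This remains true if, for a fixed integer $b$, the update stops and stays at $z$ whenever it would need more than $b$ trials.*

The list may therefore be drawn afresh at each iteration, independently of the state. Proofs are collected in Appendix A.

**Example 1 (MH kernels).** We recall the following from Andrieu et al. (2020, Theorem 3 and its proof). For a probability measure $\mu$ and an involution $\phi$, there is a $\phi$-invariant set $S$ on which $\mu$ and $\mu^\phi$ are equivalent, and off which they are mutually singular. Put $r=\mathrm d\mu^\phi/\mathrm d\mu$ on $S$ and $r=0$ elsewhere; one can take $r\circ\phi=1/r$ on $S$. If $a\colon[0,\infty)\to[0,1]$ satisfies $a(0)=0$ and $a(t)=ta(1/t)$, then the measure $(a\circ r)\cdot\mu$ is $\phi$-invariant.

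Consequently, when $\mu(\mathrm d\xi)=\pi(\mathrm d\xi_0)\mu_{\xi_0}(\mathrm d\xi_{-0})$, the triple $(\mu,\phi,a)$ defines a move

$$K(\xi_0,A)=\int\mu_{\xi_0}(\mathrm d\xi_{-0})\,a\circ r(\xi)\,\mathbf 1_A(\phi(\xi)_0).$$

A trial is one MH proposal and test. For the usual kernels it needs one new evaluation of the target. The $n$ moves may come from unrelated triples.

**Example 2 (Sliced delayed rejection).** In the setting of the introduction, take as target the uniform distribution on $\{(z,u):0<u\le\varpi(z)\}$. Let a trial of $K_i$ yield $(\phi_i(z),u)$ if $u\le\varpi\circ\phi_i(z)$, and fail otherwise.

Algorithm 1 is then deterministic. Extend its rejection probabilities by zero outside the slice. Since $xy=x\wedge y$ on $\{0,1\}$, they satisfy (1) with $m_0=\mathbf 1_{\{\varpi\ge u\}}$. Hence the algorithm implements the sliced delayed rejection of Andrieu et al. (2020, Section 7.3), for arbitrary involutions, with at most $N$ evaluations of $\varpi$.

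### 3.1 An abstract result

Different trials may have different costs, so we charge $f_i(z)$ for a trial of $K_i$ at $z$, where $f_i\ge0$ is bounded. Let $C_s(z)$ be the mean total charge of $\mathrm{Run}(z,s)$. For the empty list $p=1$ and $C=0$. A run with list $si$ consists of a run with list $s$, followed by one more stage if that run returns $\partial$. Therefore

$$p_{si}=p_s-p_s\cdot K_ip_s,\qquad C_{si}=C_s+p_s\cdot(f_i+K_iC_s).\tag{2}$$

In stationarity, a stage which uses $K_i$ directly after the list $s$ has mean charge

$$c(s,i):=\langle p_s,\ f_i+K_iC_s\rangle,$$

including its ghost run. Inserting $i$ before $j$ can make the stage of $j$ more expensive. However, the opposite insertion then makes the stage of $i$ cheaper by at least as much.

**Lemma 1 (Exchange inequality).** *For every list $s$ and distinct $i,j$ not in $s$,*

$$c(si,j)+c(sj,i)\le c(s,j)+c(s,i).$$

**Theorem 1.** *Run Algorithm 1 from $z\sim\pi$ with an independent $w$-shuffle of $[n]$. Let $c_i$ be the mean charge incurred during the stage of the outermost run that uses $K_i$, counted as zero if that stage is not reached. Then*

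$$\sum_{i=1}^nw_ic_i\le\sum_{i=1}^nw_i\,\pi(f_i).$$

The mean total charge is $\sum_ic_i$. Taking one $f_i$ equal to an indicator and the others zero, or taking all $f_i$ equal to one, gives the following.

**Corollary 1.** *Let $z\sim\pi$.*

1. *For a uniform shuffle, the mean number of trials of $K_i$ made at points of $A$ is at most $\pi(A)$, for all $i\in[n]$ and $A\in\mathscr Z$. In particular*
$$\mathbb EN\le n.$$
2. *For a $w$-shuffle, $\mathbb EN\le\sum_iw_i/\min_iw_i$.*

Thus a uniformly shuffled update costs no more on average than one ordinary sweep through the $n$ kernels, even when the costs depend on the kernel and on the state.

**Remark 1.** If the initial law is at most $\gamma\pi$, the bounds are multiplied by $\gamma$, at every iteration. For a bound from every starting point one can use the budget of Proposition 1. With a uniform shuffle and $b=\lceil n/\varepsilon\rceil$, the kernel remains exactly reversible and never uses more than $b$ trials. By Markov's inequality its stationary acceptance rate drops by at most $\varepsilon$.

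### 3.2 Priorities

Weights express soft preferences, since $i$ precedes $j$ with odds $w_i/w_j$. For example, $w_i=i^{-2}$ gives $\mathbb EN\le2n^2$. Strict preferences can also be accommodated.

**Proposition 2.** *Partition $[n]$ into classes of sizes $n_1,\dots,n_L$. Try the classes in this order, each in an independent uniform shuffle. Then, in stationarity,*

$$\mathbb EN\le\prod_{l=1}^L(1+n_l)-1.$$

*If the classes are $\{1\}$ and $\{2,\dots,n\}$, and $\rho=1-\pi(K_11)$ is the rejection rate of the first move, then $\mathbb EN\le1+2(n-1)\rho$.*

The first bound interpolates between $n$, for one class, and the familiar $2^n-1$, for $n$ classes. In the second case the kernel dominates $K_1$ off the diagonal, which is the traditional reason for delaying a rejection.

**Example 3 (Multiscale generalised HMC).** Let $\sigma$ be the velocity flip, $\psi_i$ a leapfrog step of size $\epsilon_i$, and $K_i$ the Metropolis move for $\phi_i=\sigma\circ\psi_i$. Follow Algorithm 1 by $\sigma$ and a partial refreshment of the velocity. Before refreshment the state is $\psi_i(z)$ if the stage of $K_i$ accepts, and $\sigma(z)$ if all stages reject.

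This $\pi$-invariant sampler uses the same proposals as that of Turok et al. (2025). If the nominal step size is tried first and the $n-1$ smaller ones are shuffled, it needs at most $1+2(n-1)\rho$ leapfrog steps on average, whatever the target and the dimension.

## 4 Matchings and the acceptance rate

**Example 4 (Greedy matching).** Let $\pi$ be uniform on the vertices of a finite simple graph $(V,E)$. For each edge $e$, let $K_e$ exchange the ends of $e$ and fail elsewhere. The greedy algorithm scans a list of edges and keeps each edge whose ends are both still unmatched. By (2), $p_s$ is the indicator of the vertices left unmatched after scanning $s$. Hence $\mathrm{Run}(z,s)$ returns the partner of $z$, if it has one.

Trials of edges not incident to the current vertex can be skipped. Call the remaining trials *queries*. They are the calls to the edge oracle of Behnezhad (2021), without caching, which could only reduce their number.

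**Corollary 2.** *For every finite simple graph, a uniform starting vertex and a uniform order of the edges, the mean number of queries is exactly $2|E|/|V|$.*

A greedy matching has at least half the size of a maximum matching. The next result extends this classical fact to Algorithm 1.

**Theorem 2.** *Let $s$ be any ordering of $[n]$, and let $\bar\alpha=1-\pi(p_s)$ be the acceptance rate of Algorithm 1. Let $R$ be a $\pi$-invariant Markov kernel. Let $\Gamma$ be the restriction of $\pi(\mathrm dz)R(z,\mathrm dz')$ to $\{z\ne z'\}$, and $|\Gamma|$ its total mass.*

1. *Let each $K_i$ be defined by a triple $(\pi,\phi_i,t\mapsto1\wedge t)$, where $\phi_i$ is an involution of $\mathsf Z$ without fixed points. If $R(z,\cdot)$ is concentrated on $\{z,\phi_1(z),\dots,\phi_n(z)\}$ for every $z$, then $\bar\alpha\ge|\Gamma|/2$.*
2. *For arbitrary moves, if $\Gamma\le\pi(\mathrm dz)\sum_iK_i(z,\mathrm dz')$, then $\bar\alpha\ge|\Gamma|/3$.*

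**Remark 2.** In part 1, $R$ may be the ratio kernel in any order, or a nonreversible kernel designed with full knowledge of $\pi$.

Part 2 covers every reversible scheme, such as multiple-try Metropolis, which stays put or selects one of $n$ proposals with marginal law $Q(z,\cdot)$. Indeed $\Gamma$ is then symmetric and at most $n\,\pi(\mathrm dz)Q(z,\mathrm dz')$. It is therefore at most $n\,\pi(\mathrm dz)K(z,\mathrm dz')$, where $K$ is the Metropolis move for $Q$; compare Pozza and Zanella (2025). One takes $K_1=\dots=K_n=K$.

We shall build examples from graphs whose edges are properly coloured, so that each colour class is a matching. Give every vertex a private copy at which $\varpi=0$. The involution associated with a colour exchanges the ends of each edge of that colour, and exchanges their copies likewise. It exchanges every other vertex with its copy. These involutions have no fixed points.

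**Example 5 (One level of ghosts is not enough).** Let $n=k^2$ with $k\ge2$. Take $n$ disjoint edges $\{x_i,y_i\}$ and $k$ further vertices, each joined to every $y_i$. This bipartite graph has maximum degree $n$, so it can be coloured with $n$ colours. Let $\pi$ be uniform on its $2k^2+k$ vertices.

Consider two nonrecursive rules. The first picks a uniform neighbour and corrects by the ratio of degrees, as in the event chain kernel of Andrieu et al. (2020, Section 7.5). The second shuffles the colours, proposes the first available one, and accepts if it is also the first available one at the other end.

Both rules cross an edge with probability at most the reciprocal of the larger degree of its ends. Their acceptance rates are thus at most

$$\frac{2}{2k^2+k}\Big(\frac{k^2}{k+1}+\frac{k^3}{k^2}\Big)\le\frac2{\sqrt n}.$$

By Theorem 2, with $R$ exchanging each $x_i$ and $y_i$, Algorithm 1 has acceptance rate at least $k^2/(2k^2+k)\ge2/5$.

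## 5 Fixed orders and acceptance ratios

One might hope to keep the ratio kernel and implement it more cleverly, by caching, early termination or retrospective sampling. The following model allows all of these.

**Definition 1.** Fix a finite set $\mathsf Z$ and an ordered family of involutions without fixed points. An *exact implementation* is a randomised algorithm which accesses the unnormalised density $\varpi$ only through evaluations at points of its choice. For every $\varpi\colon\mathsf Z\to[0,\infty)$ and every $z$ with $\varpi(z)>0$, it must return a draw from the ratio kernel at $z$. The value $\varpi(z)$ and all other computation are free.

**Lemma 2.** *Suppose that $m_n(z)=\varpi(z)>0$. Let $U$ consist of $z$ and the points evaluated by an exact implementation started at $z$. Almost surely, there is no $\varpi'$ which agrees with $\varpi$ on $U$ and for which (1) gives $m_n'(z)=0$.*

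For indicator densities, the ratio kernel, its sliced version and Algorithm 1 with Metropolis moves all coincide. Example 6 and Theorem 3 use only indicators, so they apply to implementations of all three.

**Example 6 (The bound $n$ is optimal).** Let $\mathsf Z=\{0,1\}^n$, with unit vectors $e_k$, and let $\phi_k$ flip coordinate $k$. Take $\varpi=\mathbf 1_{\{0\}}$. Comparing with $\varpi'=\mathbf 1_{\{0,e_k\}}$ shows that all $n$ points $e_k$ must be evaluated, in whichever order the involutions are tried.

**Theorem 3.** *Let $n=qL$ with $q\ge2$, and let $\phi_k$ flip coordinate $k$ of $\{0,1\}^n$. Let $\pi$ be uniform on the vectors having at most one $1$ in each of the $L$ consecutive blocks of length $q$. For the order $\phi_1,\dots,\phi_n$, every exact implementation started from $\pi$ makes at least $2^L-1$ evaluations with probability at least*

$$\Big(\frac{q-1}{q+1}\Big)^L.$$

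For $q=7$ the mean number of evaluations is at least $(3/2)^{n/7}-1$. For $q=4L$, at least $2^{\sqrt n/2}-1$ evaluations are needed with probability at least $1/2$. On the same targets, shuffling the flips brings the mean down to at most $n$.

By symmetry, the theorem also holds for any order within each block. The exponential dependence on the number of classes in Proposition 2 is therefore unavoidable.

It remains to see whether shuffling is enough on its own.

**Theorem 4.** *There is $c>0$ such that, for all large $n$, there exist a finite set $\mathsf Z$, a target $\pi$ and $n$ involutions with the following property. Put the involutions in a uniformly random order, and run any exact implementation for that order from an independent $z\sim\pi$. Then the mean number of evaluations is at least $n^{c\log n}$.*

We have not tried to optimise the constants in these two theorems. We do not know whether the order of growth in Theorem 4 is sharp.

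## A Proofs

**Proof of Proposition 1.** Let $p_l^t(z)$ be the probability that $\mathrm{Run}(z,(s_1,\dots,s_l))$ returns $\partial$ after exactly $t$ trials. An acceptance at stage $l$ consists of a rejecting run of $l-1$ stages at $z$, a successful trial, and a rejecting run of $l-1$ stages at $z'$. With budget $b\le\infty$, accepted transitions therefore contribute

$$\sum_l\ \sum_{t+t'+1\le b}p_{l-1}^t(z)\,p_{l-1}^{t'}(z')\,\pi(\mathrm dz)K_{s_l}(z,\mathrm dz')$$

to the joint law of two successive states. This measure is symmetric, and the remaining mass lies on the diagonal. ∎

**Proof of Lemma 1.** Write $p=p_s$ and $g_i=f_i+K_iC_s$, and set

$$B_{ij}=\langle p\cdot K_ip,\ g_j\rangle,\qquad D_{ij}=\langle p\cdot K_ip,\ K_j(p\cdot g_i)\rangle\ge0.$$

By (2),

$$\begin{aligned}c(si,j)&=\big\langle p-p\cdot K_ip,\ g_j+K_j(p\cdot g_i)\big\rangle\\&=c(s,j)-B_{ij}+\langle p,K_j(p\cdot g_i)\rangle-D_{ij}.\end{aligned}$$

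Since $K_j$ is a move, $\langle p,K_j(p\cdot g_i)\rangle=\langle K_jp,\ p\cdot g_i\rangle=B_{ji}$. Adding the same identity with $i$ and $j$ exchanged gives

$$c(si,j)+c(sj,i)=c(s,j)+c(s,i)-D_{ij}-D_{ji},\tag{3}$$

which proves the lemma. ∎

**Proof of Theorem 1.** Let $s$ be a list and $I$ a set of indices not in $s$. Consider a stationary run whose list is $s$ followed by a $w$-shuffle of $I$. Let $\Phi(s,I)$ be the sum, over $i\in I$, of $w_i$ times the mean charge of the outermost stage using $K_i$. We show by induction on $|I|$ that, for all $s$,

$$\Phi(s,I)\le\sum_{i\in I}w_i\,c(s,i).\tag{4}$$

Both sides vanish when $I$ is empty. Otherwise let $W=\sum_{i\in I}w_i$. The shuffle starts with $i$ with probability $w_i/W$, and then continues as a $w$-shuffle of $I\setminus\{i\}$. Hence

$$\begin{aligned}W\,\Phi(s,I)&=\sum_iw_i\big[w_ic(s,i)+\Phi(si,I\setminus\{i\})\big]\\&\le\sum_iw_i^2c(s,i)+\sum_{i<j}w_iw_j\big[c(si,j)+c(sj,i)\big]\\&\le\sum_iw_i^2c(s,i)+\sum_{i<j}w_iw_j\big[c(s,j)+c(s,i)\big]\\&=W\sum_iw_ic(s,i),\end{aligned}$$

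where all indices range over $I$. The first inequality is the induction hypothesis and the second is Lemma 1. This proves (4). The theorem is the case where $I=[n]$ and $s$ is empty, for then $c(s,i)=\pi(f_i)$. ∎

**Proof of Proposition 2.** Take $f_i=1$ and $w_i=1$. For every list $s$,

$$c(s,i)=\pi(p_s)+\langle K_ip_s,C_s\rangle\le1+\pi(C_s).$$

If $s'$ is obtained by appending to $s$ a uniform shuffle of a class of size $n_l$, then (4) gives

$$1+\mathbb E\,\pi(C_{s'})\le(1+n_l)\big(1+\pi(C_s)\big).$$

Condition on the earlier classes and iterate to obtain the first bound. For the second, take $s=(1)$. Then $C_s=1$ and $\pi(p_s)=\rho$, so $c(s,i)=\langle p_s,1+K_i1\rangle\le2\rho$. Apply (4) again. ∎

**Proof of Corollary 2.** Let $f_i$ be the indicator of the two ends of edge $i$, so that the total charge is the number of queries. In the proof of Lemma 1, both $K_ip$ and $g_i$ vanish outside the ends of edge $i$. As the graph is simple, $K_j$ with $j\ne i$ has no transition between these ends. Thus $D_{ij}=0$.

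By (3), every inequality in the proof of Theorem 1 is now an equality. The mean number of queries is therefore $\sum_i\pi(f_i)=2|E|/|V|$. ∎

**Proof of Theorem 2.** Write $p_l$ for the rejection probability after $l$ stages, and $p=p_n$. By (2), $p_l$ is nonincreasing in $l$. Both marginals of $\Gamma$ are at most $\pi$, so

$$\int\big[(1-p(z))+(1-p(z'))\big]\,\Gamma(\mathrm dz,\mathrm dz')\le2\bar\alpha.\tag{5}$$

For part 1, let $S_i$ and $r_i$ be as in Example 1, and let $l$ be the position of $i$ in $s$. We claim that

$$p(z)+p(\phi_i(z))\le1,\qquad z\in S_i.$$

The claim is symmetric in $z$ and $\phi_i(z)$, so we may assume $r_i(z)\ge1$. Then $K_i(z,\cdot)=\delta_{\phi_i(z)}$, and (2) gives

$$p(z)\le p_l(z)\le1-p_{l-1}(\phi_i(z))\le1-p(\phi_i(z)).$$

Now let $\eta_i(\mathrm dz)=\pi(\mathrm dz)R(z,\{\phi_i(z)\})$. Clearly $\eta_i\le\pi$. Also $\eta_i^{\phi_i}\le\pi R=\pi$, which means that $\eta_i\le\pi^{\phi_i}$. Since $\pi$ and $\pi^{\phi_i}$ are mutually singular off $S_i$, the measure $\eta_i$ is concentrated on $S_i$.

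Thus $\Gamma$-almost every pair has the form $(z,\phi_i(z))$ with $z\in S_i$ for some $i$. By the claim, the integrand in (5) is at least $1$ almost everywhere, and $|\Gamma|\le2\bar\alpha$.

For part 2, use (2), the inequality $xy\ge1-(1-x)-(1-y)$ on $[0,1]^2$, and (5):

$$\bar\alpha=\sum_{l=1}^n\langle p_{l-1},K_{s_l}p_{l-1}\rangle\ge\int p(z)p(z')\,\Gamma(\mathrm dz,\mathrm dz')\ge|\Gamma|-2\bar\alpha.\qquad∎$$

**Proof of Lemma 2.** Under $\varpi$ the algorithm returns $z$ almost surely. There are finitely many possible values of $U$; fix one that has positive probability. If $\varpi'$ agrees with $\varpi$ on it, the executions that produce this value occur with the same probability under $\varpi'$. They return $z$, so exactness under $\varpi'$ requires $m'_n(z)/\varpi'(z)>0$. ∎

**Proof of Theorem 3.** This is a block sensitivity argument in the sense of Nisan (1991). For an indicator density, stage $k$ of (1) deletes from the current set every pair $\{x,\phi_k(x)\}$ contained in it.

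Consider first one block. For $A\subseteq\{0,1\}^q$, let $F(A)$ be the set left after the $q$ stages. Let $B=\{0,e_1,\dots,e_q\}$. The first stage deletes $0$ and $e_1$, and no further pair is deleted, so $F(B)=\{e_2,\dots,e_q\}$. For $i\ge2$ we also have

$$e_i\notin F(B\setminus D)\qquad\text{if } D=\{e_i\}\ \text{ or }\ D=\{e_1,\dots,e_{i-1}\}.\tag{6}$$

In the second case this is because $0$ survives until stage $i$ and is deleted together with $e_i$.

Now take $\varpi=\mathbf 1_{B^L}$, and fix $z=(e_{i_1},\dots,e_{i_L})$ with all $i_j\ge2$. Such points have total probability $((q-1)/(q+1))^L$.

For an initial set $A\subseteq\{0,1\}^n$, let $A_j$ be the set of $y\in(\{0,1\}^q)^{L-j}$ such that $(e_{i_1},\dots,e_{i_j},y)$ is left after $qj$ stages. The stages of block $j$ change only the coordinates of that block. Therefore $A_0=A$ and

$$y\in A_j\iff e_{i_j}\in F\big(\{x:(x,y)\in A_{j-1}\}\big).\tag{7}$$

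If $A=B^L$, then (7) gives $A_j=B^{L-j}$ for all $j$. Hence $z$ is left at the end, that is, $m_n(z)=1$.

Next choose, for each $j$, one of the two sets in (6) for $i=i_j$, and call it $D_j$. Let $A=B^L\setminus(D_1\times\dots\times D_L)$. By induction,

$$A_j=B^{L-j}\setminus(D_{j+1}\times\dots\times D_L),\qquad j<L.$$

Indeed, the set to which $F$ is applied in (7) is $B\setminus D_j$ for $y\in D_{j+1}\times\dots\times D_L$, it is $B$ for the other $y\in B^{L-j}$, and it is empty otherwise. In particular $A_{L-1}=B\setminus D_L$, so $z$ is not left at the end, by (6) and (7).

The $2^L$ sets $D_1\times\dots\times D_L$ are pairwise disjoint, and one of them is $\{z\}$. By Lemma 2 with $\varpi'=\mathbf 1_A$, an exact implementation started at $z$ almost surely evaluates a point of each of the other $2^L-1$. ∎

**Proof of Theorem 4.** Let $L$ be the largest integer with $5\cdot10^{8L}\le n$, and let $M=10^{4L}$. We use a coloured graph, as in Section 4, and call $m_k$ the *residual*. When a colour is processed, both ends of each of its edges lose the smaller of their two residuals. We use two consequences of this. After an edge has been processed, one of its ends has residual zero. A vertex of weight $1$ removes at most $1$ in total from any neighbour.

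*The graph.* For $0\le j\le L$, take disjoint layers

$$H_j=\{0,\dots,M-1\}^j\times\mathbb Z_{4M}^{\,L-j}.$$

For $j\ge1$, $h\in H_j$ and $b\in\mathbb Z_{4M}$, the *$b$-th child* of $h$ is the element of $H_{j-1}$ obtained by adding $b$ to coordinate $j$, modulo $4M$. Introduce a *connector* vertex $(h,b)$. Join it to $h$ by an edge of colour $u_{j,b}$, and to the $b$-th child of $h$ by an edge of colour $d_{j,b}$. Finally, attach to each $h\in H_L$ a *pendant* vertex $h^*$, by an edge of colour $d_*$.

The colouring is proper, because the map from $h$ to its $b$-th child is injective. Apart from its own connectors, a vertex of any layer has at most $M$ neighbours, which are connectors of the next layer or a pendant. The descendants in $H_0$ of $h\in H_j$ are the points agreeing with $h$ in coordinates $j+1,\dots,L$. Distinct children of $h$ thus have disjoint sets of descendants.

Let $\varpi$ equal $0$ on $H_0$, $3M$ on $H_1,\dots,H_L$, and $1$ on connectors and pendants. Since $|H_j|=4^{L-j}M^L$, the total mass is

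$$M^L+7M\sum_{j=1}^L|H_j|\le3\cdot4^LM^{L+1}.$$

The $M^L$ pendants therefore have probability at least $(3\cdot4^LM)^{-1}$ under $\pi$.

*The order.* Include the involution of colour $d_{j,b}$ with multiplicity $100^{2(L-j)+2}$, that of $u_{j,b}$ with multiplicity $100^{2(L-j)+1}$, and that of $d_*$ once. This uses

$$1+4M\sum_{i=1}^{2L}100^i\le5M^2\le n$$

involutions. Complete the family with involutions for a colour that has no edges. (Repeated involutions can be made distinct by letting them act differently on extra points where $\varpi=0$.)

Generate the uniform order by processing each involution at an independent exponential time of rate $1$. The first processing times $\tau(\cdot)$ of the colours are independent exponentials, with rates equal to the multiplicities. Put $t_j=3\cdot100^{-2(L-j)-1}$ for $0\le j\le L$. Call $b$ *good at level $j$* if

$$t_{j-1}<\tau(d_{j,b})<\tau(u_{j,b})\le t_j,$$

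and *bad* otherwise. The three inequalities fail with probabilities at most $0.03$, $1/101$ and $e^{-3}$, whose sum is less than $0.09$. By Hoeffding's inequality, more than $M$ of the $4M$ indices at a given level are bad with probability at most $e^{-M/5}$.

Let $G$ be the event that every level has at most $M$ bad indices and that $\tau(d_*)>t_L$. Then

$$\mathbb P(G)\ge0.97-Le^{-M/5}\ge\tfrac12.$$

Fix processing times in $G$, and a starting point $z$ which is a pendant.

*Under $\varpi$ the chain stays at $z$.* We show by induction that all residuals in $H_j$ are zero by time $t_j$. This is clear for $j=0$.

Let $h\in H_j$ and let $b$ be good at level $j$. The edge from $(h,b)$ to the child is processed only after $t_{j-1}$, when the child has residual zero. The connector therefore still has residual $1$ just before $\tau(u_{j,b})\le t_j$. At that time the residual $x$ of $h$ becomes $\max(x-1,0)$. There are at least $3M$ good indices, which completes the induction.

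Since $\tau(d_*)>t_L$, it follows that $m_n(z)=\varpi(z)=1$.

*Fewer than $M^L$ evaluations cannot establish this.* Let $U$ be any set with $|U\cap H_0|<M^L$. Define $\varpi'=3M$ on $H_0\setminus U$, and $\varpi'=\varpi$ elsewhere. Call $h\in H_j$ *hidden* if fewer than $M^j$ of its descendants in $H_0$ belong to $U$. We show by induction that, under $\varpi'$, a hidden vertex keeps a positive residual throughout.

A hidden vertex of $H_0$ is not in $U$. It has weight $3M$ and only $M$ neighbours, each of weight $1$, so the claim holds for $j=0$.

Let $h\in H_j$ be hidden, with $j\ge1$. Its children have disjoint sets of descendants, so at most $M-1$ of them are not hidden. Suppose that $b$ is good at level $j$ and the $b$-th child is hidden. After time $\tau(d_{j,b})$, either that child or the connector $(h,b)$ has residual zero. By the induction hypothesis it is the connector. As $\tau(d_{j,b})<\tau(u_{j,b})$, this connector removes nothing from $h$.

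The other neighbours of $h$ are:

- at most $M$ of its own connectors with bad indices;
- at most $M-1$ of its own connectors leading to children that are not hidden;
- at most $M$ further neighbours.

Together they remove at most $3M-1$, which completes the induction.

Every vertex of $H_L$ is hidden, including the neighbour of $z$. Processing $d_*$ therefore leaves $z$ with residual zero, so $m_n'(z)=0$.

*Conclusion.* By Lemma 2, on the event $G$ and from a pendant, an exact implementation almost surely makes at least $M^L$ evaluations. The order and the starting point are independent, so the mean number of evaluations is at least

$$\frac12\cdot\frac{M^L}{3\cdot4^LM}=\frac{10^{4L(L-1)}}{6\cdot4^L}.$$

Since $L\sim\frac18\log_{10}n$, this is at least $n^{c\log n}$ for some $c>0$ and all large $n$. ∎
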